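# LOCAL CONVERGENCE OF THE PROXIMAL POINT ALGORITHM AND THE METHOD OF MULTIPLIERS AT DEGENERATE CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

Let $T$ be a subanalytic set-valued mapping on $\mathbb R^n$ that has a potential, such as the subdifferential of a semialgebraic function or the dual mapping of an analytic nonlinear program. Pennanen's condition for local convergence of the proximal point algorithm is that a Yosida regularization $T_\rho$ be locally maximal monotone. We show that it is enough for the potential of $T_\rho$ to have a local minimum at the solution. If the parameters are bounded below by a number greater than $2\rho$, every infinite sequence of exact proximal steps taken near the solution, in position and in potential value, converges, however the multivalued steps are selected. The solution may be a nonisolated saddle point, and no error bound, Minty-type inequality or descent property is assumed. The factor $2$ is sharp. When the subproblems are locally well posed for arbitrarily large parameters, the condition is also necessary for stability, and it is equivalent to the requirement that the algorithm, started at the solution with large parameters, stay there. For the method of multipliers, the condition says that the Karush-Kuhn-Tucker pair locally solves a penalized Wolfe dual.

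**1. Introduction.** Given a set-valued mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$, the proximal point algorithm attacks the inclusion

$$(P)\qquad T(x)\ni0$$

by passing from $x_k$ to a solution $x_{k+1}$ of

$$T(x)+c_k^{-1}(x-x_k)\ni0.\tag{1}$$

Rockafellar (1976a, b) proved its convergence for maximal monotone $T$ and used it to analyze the method of multipliers in convex programming. Pennanen (2002) found that large parameters can make up for a lack of monotonicity. The algorithm converges locally if the Yosida regularization $T_\rho=(T^{-1}+\rho I)^{-1}$ is maximal monotone around a solution $\bar x$ and $\inf c_k>2\rho$. This hypomonotonicity of $T^{-1}$ covers both monotone and strongly regular problems, and Pennanen proposed it as a general constraint qualification. It fails, however, at very simple degenerate solutions, for instance when the solution set is curved.

Later convergence results rest mainly on three kinds of assumptions. The first is hypomonotonicity itself (Iusem et al. 2003, Combettes and Pennanen 2004, Rockafellar 2023), or a one-point version of it such as the weak Minty inequality

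$$\langle v,x-\bar x\rangle\ge-\rho\|v\|^2\qquad\text{for }v\in T(x);\tag{2}$$

see Evens et al. (2025), Alcantara (2026) and Brito et al. (2026). The second is metric regularity or a linear error bound (Aragón Artacho et al. 2007, Fernández and Solodov 2012, Izmailov et al. 2015, Luke et al. 2018). The third is sufficient decrease of a merit function, combined with the Łojasiewicz inequality (Attouch and Bolte 2009). Decrease is natural when the subproblems are minimized, but (1) asks only for a stationary point, a distinction stressed by Atenas and Solodov (2026). At a degenerate critical point where (1) has several solutions, none of the three need be available.

This paper treats that situation for subanalytic mappings with a potential. If $T=\partial f$, the potential of $T_\rho$ is $f(x)+\frac\rho2\|v\|^2$, regarded as a possibly multivalued function of $x+\rho v$. Monotonicity of $T_\rho$ corresponds to convexity of this function. Our main result is that *convexity can be replaced by the presence of a local minimum, with no change in the threshold $2\rho$.* More precisely, if $\inf c_k>2\rho$, then all sequences of proximal steps in a small neighborhood of $(\bar x,f(\bar x))$ converge and satisfy

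$$\|x_N-\bar x\|^2+\sum_{k<N}\Big(\|x_{k+1}-x_k\|^2+4c_k\big(f(x_{k+1})-f(\bar x)\big)\Big)\le(1+\epsilon)\|x_0-\bar x\|^2.\tag{3}$$

The summands are nonnegative, and $\epsilon\to0$ as the neighborhood shrinks. For a quadratic form, (3) is an identity with $\epsilon=0$.

We also prove two converses. They are discrete relatives of the theorem of Absil and Kurdyka (2006) that the stable equilibria of an analytic gradient flow are the local minimizers.

The proof replaces the vector $x-\bar x$ in (2) by a vector adapted to the singularities of $T$. Resolution of singularities supplies such vectors for any fixed number of iterates, and the selection theorem of Fefferman and Shvartsman (2018) then supplies them for a whole trajectory. This loses a constant factor, but the construction gains a logarithm that outweighs it. The remaining errors are controlled with a Lipschitz stratification. Such stratifications were brought into optimization by Lai and Song (2025) and Chzhen and Schechtman (2026), for subgradient methods with small steps.

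Section 2 defines mappings with a potential and gives two geometric lemmas. In §3 we derive an energy estimate that needs no minimality. The convergence theorem is in §4, its converses are in §5, and §6 treats the method of multipliers.

**2. Mappings with a potential.** We call a set or function *tame* if it is globally subanalytic. Semialgebraic sets, bounded subanalytic sets and analytic functions restricted to compact balls are tame. Tameness is preserved by Boolean operations, products and projections. We use the following standard facts (Bierstone and Milman 1988, van den Dries and Miller 1996).

- A tame set has a finite partition into tame analytic manifolds, on each of which a given tame function is analytic.
- A tame set has finitely many components, each connected by piecewise analytic paths.
- Tame set-valued mappings have tame selections.
- If $E\neq\emptyset$ is tame, then $\dim(\operatorname{cl}E\setminus E)<\dim E$, and each point of $\operatorname{cl}E$ is $\gamma(0)$ for an analytic curve with $\gamma(t)\in E$ for $t>0$.

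DEFINITION 1. A *potential graph* is a bounded tame set $\Lambda\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that

$$\dot z(t)=\langle v(t),\dot x(t)\rangle\tag{4}$$

along every analytic curve $(x(t),v(t),z(t))$ in $\Lambda$ defined on an open interval. The associated mapping is $T(x)=\{v\mid\exists z:(x,v,z)\in\Lambda\}$.

This resembles the conservative fields of Bolte and Pauwels (2021), but the potential $z$ may be multivalued, as it is for dual problems. By analyticity, (4) need only be checked on some subinterval. Hence a finite union of potential graphs is a potential graph.

The triples $(x+\rho v,\,v,\,z+\frac\rho2\|v\|^2)$ with $(x,v,z)\in\Lambda$ form a potential graph whose mapping is $T_\rho$.

EXAMPLE 2. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be tame and lower semicontinuous, with limiting subdifferential $\partial f$. The intersection of $\{(x,v,f(x))\mid v\in\partial f(x)\}$ with any ball is a potential graph. Indeed, $\operatorname{dom}f$ has a finite tame partition into manifolds on which $f$ is smooth and the tangential part of every subgradient is the gradient of the restriction (Bolte et al. 2007). On some subinterval, $x(t)$ stays in one of these manifolds.

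For a vector or scalar $a$, put $L(a)=a\log(1/\|a\|)$, with $L(0)=0$. We will often use the inequality

$$t\log(s/t)\le s\qquad(s,t>0).\tag{5}$$

LEMMA 3. *Let $\Lambda$ be a potential graph. There is a constant $C_1$ such that for any $2^n$ or fewer points $(x_i,v_i,z_i)\in\Lambda$ there are vectors $\xi_i\in\mathbb R^n$ satisfying, for all $i$ and $m$,*

$$\begin{aligned}\|\xi_i-L(x_i)\|&\le C_1\|x_i\|,\\ \|\xi_i-\xi_m-L(x_i-x_m)\|&\le C_1\|x_i-x_m\|,\\ |\langle v_i,\xi_i\rangle-L(z_i)|&\le C_1|z_i|.\end{aligned}$$

PROOF. Let $E$ be a bounded tame set and $\mathcal H$ a finite set of linear functions. We claim that there is a $C$ such that every $a\in E$ equals $\gamma(0)$ for an analytic curve $\gamma$ in $E$, defined around $0$, with

$$|(h\circ\gamma)'(0)-L(h(a))|\le C|h(a)|\qquad\forall h\in\mathcal H.\tag{6}$$

We use induction on $\dim E$. The points of $E\cap\operatorname{cl}(\operatorname{cl}E\setminus E)$ are covered by the induction hypothesis. Near any other point of $E$, the sets $E$ and $\operatorname{cl}E$ coincide. So we may assume that $E$ is compact.

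By uniformization and monomialization (Bierstone and Milman 1988, Theorem 0.1 and Corollary 4.9), $E$ is the image of a compact analytic manifold under an analytic map $\phi$ with the following property. Each point of the manifold has local coordinates $u$ in which every $h\circ\phi$ is either identically zero or of the form $U(u)u^\alpha$, with $U$ analytic and nonvanishing. Cover the manifold by finitely many compact boxes in such charts.

Given $a=\phi(u)$, let $\gamma(t)=\phi(u+tw)$, where $w_r=L(u_r)$. If $h(a)=0$, then $h\circ\gamma\equiv0$, because the vanishing coordinates of $u$ do not move. Otherwise

$$\frac{(h\circ\gamma)'(0)}{h(a)}=\log\frac1{|h(a)|}+\log|U(u)|+\frac{\langle\nabla U(u),w\rangle}{U(u)}.$$

The last two terms are bounded on the boxes, which proves (6).

Apply the claim to $E=\Lambda^{2^n}$, letting $\mathcal H$ consist of the $z_i$ and the coordinates of all $x_i$ and $x_i-x_m$. Put $\xi_i=\dot x_i(0)$. By (4), $\dot z_i(0)=\langle v_i,\xi_i\rangle$. Finally, (5) gives $|L(a_r)-L(a)_r|\le\|a\|$ for each coordinate $a_r$ of a vector $a$, so the coordinatewise estimates imply the stated ones. $\square$

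LEMMA 4. *Let $\Lambda$ be a potential graph containing the origin, and let $S\subset\mathbb R^{n+1}$ be the closure of $\{(x,z)\mid(x,v,z)\in\Lambda\}$. There are compact sets $\emptyset=S^{-1}\subset S^0\subset\dots\subset S^{n+1}=S$, with $S^0$ finite and nonempty, such that each $M^j=S^j\setminus S^{j-1}$ is empty or a $j$-dimensional manifold. Writing $V(q)$ for the tangent space of $M^j$ at $q\in M^j$, the following hold with some constants $C_0,\nu\ge1$.*

(a) *If $(x,v,z)\in\Lambda$, then $(v,-1)\perp V(x,z)$.*

(b) *For $q\in M^j$, $j\geq1$, and a unit vector $e\in V(q)$, there is a field $X:S\to\mathbb R^{n+1}$ with $X(q)=e$ and $X(p)\in V(p)$ for all $p$, whose Lipschitz constant is at most $C_0/\operatorname{dist}(q,S^{j-1})$.*

(c) *Each $M^j$ is a union of at most $\nu$ pieces, such that any two points $q,q'$ of a piece are joined in it by a piecewise smooth curve of length at most $C_0\|q-q'\|$.*

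PROOF. Let $M$ be a tame analytic manifold in $S$. Let $M'$ be the set of $(x,z)\in M$ for which some $(x,v,z)\in\Lambda$ has $(v,-1)$ not normal to $M$. If $\dim M'=\dim M$, such a $v$ can be selected analytically on an open subset of $M$, which contradicts (4). So $M\cap\operatorname{cl}M'$ has smaller dimension. By induction on dimension, $S$ has a finite partition into tame manifolds satisfying (a).

Now take a Lipschitz stratification of $S$ compatible with these manifolds and with $\{0\}$ (Parusiński 1994, Nguyen and Valette 2016). This is a tame filtration as in the statement, in which each prescribed set is a union of components of the $M^j$. Thus (a) is preserved. Since $S^0\ne\emptyset$, its extension property reads as follows: there is a $C$ such that every tangent field with Lipschitz constant $\ell$ on a set $W$, where $S^{j-1}\subset W\subset S^j$, extends to a tangent field on $S^j$ with constant $C\ell$. For (b), start with the field equal to $0$ on $S^{j-1}$ and to $e$ at $q$, and extend it repeatedly.

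Every bounded subanalytic set has a decomposition as in (c), by Kurdyka (1992). $\square$

**3. An energy estimate.** Fix a potential graph $\Lambda$ and a number $\underline c>0$. Enlarging $\Lambda$, we assume that it contains all $(x,0,0)$ with $\|x\|\le1$. In this section we consider points $(x_k,v_k,z_k)\in\Lambda$, $k=0,\dots,N$, such that

$$v_0=0,\quad z_0=0,\quad x_{k+1}+c_kv_{k+1}=x_k,\quad c_k\ge\underline c,\quad\|x_k\|\le1,\quad|z_k|\le1.$$

We write $\Delta x_k=x_{k+1}-x_k$, and similarly for other sequences, and put

$$\Omega=\sum_{k<N}\big(\|\Delta x_k\|^2+c_k|z_{k+1}|\big).$$

The letter $C$ denotes constants that depend only on $\Lambda$ and $\underline c$. In particular, they do not depend on $N$.

Numbers $s_k\ge0$ define a pseudometric on the indices by $d(i,m)=\max_{i\le k<m}s_k$ for $i<m$. The next lemma is a variant of the argument behind the integral of Young (1936).

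LEMMA 5. *If vectors $p_k,\zeta_k$ satisfy $\|p_i-p_m\|\le d(i,m)$ and $\|\zeta_i-\zeta_m\|\le\ell\,d(i,m)$ for $a\le i<m\le b$, then*

$$\Big|\sum_{k=a}^{b-1}\langle\zeta_{k+1}-\zeta_a,\Delta p_k\rangle\Big|\le\ell\sum_{k=a}^{b-1}s_k^2.$$

PROOF. Let $s_r$ be the largest of $s_a,\dots,s_{b-1}$. The sum on the left equals the corresponding sums for $[a,r]$ and $[r+1,b]$, plus $\langle\zeta_{r+1}-\zeta_a,p_b-p_r\rangle$. The last term is at most $\ell s_r^2$ in absolute value. Use induction on $b-a$. $\square$

We next show that $\Omega$ controls the oscillation of the trajectory on all scales at once. The idea of bounding displacements by testing against tangent fields appears, for projections onto linear subspaces, in Kirchheim et al. (2009).

PROPOSITION 6. *There are numbers $s_k\ge0$ with $\sum_{k<N}s_k^2\le C\Omega$ such that $\|x_i-x_m\|\le d(i,m)$ for all $i,m$.*

PROOF. We use the notation of Lemma 4. Put $p_k=(x_k,z_k)$ and $e_k=(c_k+2)|z_{k+1}|$. Then $\sum\|\Delta p_k\|^2+\sum e_k\le C\Omega$.

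Let $X=(X',Z)$ be a tangent field with Lipschitz constant $\ell$. Lemma 4(a) gives $Z(x,0)=0$ for $\|x\|\le1$, so $|Z(p_k)|\le\ell|z_k|$. It also gives $\langle X'(p_k),v_k\rangle=Z(p_k)$. Therefore

$$|\langle X(p_{k+1}),\Delta p_k\rangle|=|Z(p_{k+1})|\,|\Delta z_k-c_k|\le\ell e_k.\tag{7}$$

Let $\sigma$ be an integer power of $2$. Starting from $a=0$, let $b$ be the first index with $\operatorname{diam}\{p_a,\dots,p_b\}>\sigma$. Call $I=(a,b,\sigma)$ a *run* of scale $\sigma$ ending at $b$. Restart from $b$, and continue as long as possible. By construction,

$$i<m,\ \ \|p_i-p_m\|>\sigma\quad\Longrightarrow\quad\text{some run of scale }\sigma\text{ ends in }(i,m].\tag{8}$$

Let $s_k$ be twice the largest scale of a run ending at $k+1$, or $0$ if there is no such run. If $p_i\neq p_m$, applying (8) with $\sigma<\|p_i-p_m\|\le2\sigma$ gives $\|p_i-p_m\|\le d(i,m)$. It remains to show that $\sum_I\sigma_I^2\le C\Omega$. This sum is finite, since the scales are bounded above and each has at most $N$ runs.

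Put $\eta=1/(48\nu)$ and $\kappa=320\nu C_0^3$, and let $\theta\le\eta/(\kappa+2)$ be a power of $2$. Write $d_j=\operatorname{dist}(\cdot,S^j)$, with $d_{-1}=+\infty$. Let $A_j$ be the sum of $\sigma^2$ over all runs $(a,b,\sigma)$ such that

$$D:=d_{j-1}(p_b)\ge\kappa\sigma.$$

Then $A_0$ is the whole sum and $A_{n+2}=0$. So it suffices to prove

$$A_j\le C(A_{j+1}+\Omega),\qquad j=0,\dots,n+1.\tag{9}$$

We divide the runs counted in $A_j$ into three classes.

*Class 1: some step of the run has $\|\Delta p_k\|\ge\theta\sigma$.* A step belongs to at most one run of each scale. Summing a geometric series for each step, we see that these runs contribute at most $2\theta^{-2}\sum\|\Delta p_k\|^2$.

*Class 2: all steps are shorter than $\theta\sigma$, and $d_j(p_i)>\eta\sigma$ for some $i\in[a,b]$.* Some point of the run is farther than $\sigma/2$ from $p_i$. Move along the indices from $i$ toward that point, and stop at the first $m$ with $\|p_m-p_i\|>\theta\sigma$. All points visited are within $2\theta\sigma$ of $p_i$. By (8), a run of scale $\theta\sigma$ ends at a visited index $b'\in(a,b]$, and

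$$d_j(p_{b'})\ge(\eta-2\theta)\sigma\ge\kappa\theta\sigma.$$

This smaller run is counted in $A_{j+1}$, and it determines the original run. So Class 2 contributes at most $\theta^{-2}A_{j+1}$.

*Class 3: all steps are shorter than $\theta\sigma$, and each $p_k$, $k\in[a,b]$, is within $\eta\sigma$ of a point $q_k\in S^j$.* All these $p_k$ and $q_k$ are within $2\sigma$ of one another, so $q_k\in M^j$. Also $\|\Delta q_k\|\le3\eta\sigma$. Choose $i<m$ in $[a,b]$ with $\|p_m-p_i\|>\sigma$, and let $P$ be the orthogonal projection onto $V(q_i)^\perp$. We claim that

$$\|P(p_m-p_i)\|\le\sigma/2.\tag{10}$$

Suppose that $q_k$ and $q_r$ lie in the same piece from Lemma 4(c). If $j=0$, they coincide. If $j\ge1$, join them by a curve of length at most $2C_0\sigma$ in that piece. Each point $q$ of the curve is within $(2C_0+2)\sigma$ of both $q_i$ and $p_b$, so $d_{j-1}(q)\ge D/2$. For a unit vector $e\in V(q)$, the field in Lemma 4(b) gives

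$$\|Pe\|\le\|X(q)-X(q_i)\|\le\frac{2C_0}D(2C_0+2)\sigma\le\frac{8C_0^2}\kappa.$$

Integration along the curve yields $\|P(q_k-q_r)\|\le16C_0^3\sigma/\kappa$.

Now go from $i$ to the last index in $[i,m]$ whose point lies in the same piece as $q_i$, advance by one index, and repeat until $m$ is reached. There are at most $\nu$ moves of each kind. Hence

$$\|P(p_m-p_i)\|\le\nu(16C_0^3/\kappa+3\eta)\sigma+2\eta\sigma\le\sigma/2,$$

which is (10).

By (10), some unit vector $e\in V(q_i)$ has $\langle e,p_m-p_i\rangle\ge\sigma/2$. In particular, Class 3 is empty for $j=0$. For $j\geq 1$, take a tangent field $X$ with $X(q_i)=e$ and Lipschitz constant at most $\ell=2C_0/D$. Then

$$\frac\sigma2\le\langle X(q_i)-X(p_i),p_m-p_i\rangle+\sum_{k=i}^{m-1}\langle X(p_{k+1}),\Delta p_k\rangle-\sum_{k=i}^{m-1}\langle X(p_{k+1})-X(p_i),\Delta p_k\rangle.$$

The first term is at most $\ell\sigma^2$, and the second is bounded by (7).

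Write $I'\preceq I$ if the run $I'$ has scale at most $\sigma$ and ends in $(a,b]$. Distances within $I$ are at most $2\sigma$. So, by (8), Lemma 5 applies to the third term with weights defined like $s_k$ but using only scales at most $\sigma$. It gives the bound $4\ell\sum_{I'\preceq I}\sigma_{I'}^2$. Since $I\preceq I$, we obtain

$$\sigma^2\le20C_0\,\frac\sigma D\Big(\sum_{k=a}^{b-1}e_k+\sum_{I'\preceq I}\sigma_{I'}^2\Big).\tag{11}$$

Every $I'\preceq I$ is counted in $A_j$. Indeed, either $I'=I$, or its scale is at most $\sigma/2$ while its endpoint is at distance at least $(\kappa-2)\sigma$ from $S^{j-1}$.

Fix an index $r$ and put $t=d_{j-1}(p_r)$. There is at most one run of each scale with $r\in(a,b]$. If it is in Class 3, then $t/2\le D\le2t$ and $\sigma\le2t/\kappa$. The factors $\sigma/D$ of these runs therefore add up to at most $8/\kappa$. Summing (11), we find that Class 3 contributes at most

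$$\frac{160C_0}\kappa\Big(\sum_ke_k+A_j\Big)\le\frac12\Big(\sum_ke_k+A_j\Big).$$

Adding the three contributions and absorbing $A_j/2$ proves (9). $\square$

We now need the selection theorem of Fefferman and Shvartsman (2018, Theorem 1.2). *Let a nonempty compact convex subset of $\mathbb R^n$ be assigned to each point of a pseudometric space. If every set of at most $2^n$ points admits a selection with Lipschitz constant $\ell$, then the whole space admits a selection with Lipschitz constant $\gamma\ell$, where $\gamma$ depends only on $n$.*

PROPOSITION 7. *If $0<R\le1$ and $\|x_k\|\le R$ for all $k$, then*

$$\big(\|x_N\|^2-\|x_0\|^2\big)\log\frac1R+\sum_{k<N}\Big(\|\Delta x_k\|^2\log\frac1{\|\Delta x_k\|}+2c_kL(z_{k+1})\Big)\le C(\Omega+R^2),$$

*where $0\log(1/0)=0$.*

PROOF. Take $s_k$ from Proposition 6. Replacing $s_k$ by $\min\{s_k,2R\}$ preserves its conclusions. For $t>0$, let $a_t(k)$ be the smallest $i\le k$ with $d(i,k)<t$, and define

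$$Y_k=x_k\log\frac1{2R}+\int_0^{2R}\frac{x_k-x_{a_t(k)}}t\,dt.$$

The integrand has norm at most $1$, and $a_t(i)=a_t(m)$ for $t>d(i,m)$. If $d(i,m)=0$, then $Y_i=Y_m$. Otherwise $Y_i-Y_m$ is within $2d(i,m)$ of $(x_i-x_m)\log(1/d(i,m))$. Using (5), we get

$$\|Y_i-Y_m-L(x_i-x_m)\|\le3d(i,m),\qquad\|Y_k-L(x_k)\|\le4R.$$

Assign to the index $k$ the compact convex set

$$\{\zeta\mid\|\zeta\|\le(C_1+4)R,\ \ |\langle v_k,Y_k+\zeta\rangle-L(z_k)|\le C_1|z_k|\}.$$

On any set of at most $2^n$ indices, Lemma 3 gives the selection $\xi_k-Y_k$, whose Lipschitz constant with respect to $d$ is at most $C_1+3$. Hence there is a selection $\zeta_0,\dots,\zeta_N$ with Lipschitz constant $C$.

Since $\Delta x_k=-c_kv_{k+1}$,

$$\sum_k\langle Y_{k+1}+\zeta_{k+1},\Delta x_k\rangle\le-\sum_kc_kL(z_{k+1})+C_1\Omega.\tag{12}$$

By Lemma 5 and Proposition 6,

$$\Big|\sum_k\langle\zeta_{k+1},\Delta x_k\rangle\Big|\le|\langle\zeta_0,x_N-x_0\rangle|+C\sum_ks_k^2\le C(R^2+\Omega).\tag{13}$$

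To estimate the terms with $Y$, fix $t$. If $s_k\ge t$, then $a_t(k+1)=k+1$. The other steps form maximal intervals $[a,b]$ on which $a_t=a$, and on each of them

$$2\sum_{k=a}^{b-1}\langle x_{k+1}-x_a,\Delta x_k\rangle=\|x_b-x_a\|^2+\sum_{k=a}^{b-1}\|\Delta x_k\|^2.$$

Thus $2\sum_k\langle x_{k+1}-x_{a_t(k+1)},\Delta x_k\rangle\ge\sum_{s_k<t}\|\Delta x_k\|^2$. Integrate this against $dt/t$, and use the identity $2\sum\langle x_{k+1},\Delta x_k\rangle=\|x_N\|^2-\|x_0\|^2+\sum\|\Delta x_k\|^2$. The result is

$$2\sum_k\langle Y_{k+1},\Delta x_k\rangle\ge\big(\|x_N\|^2-\|x_0\|^2\big)\log\frac1{2R}+\sum_k\|\Delta x_k\|^2\log\frac1{s_k}.\tag{14}$$

By (5), $\|\Delta x_k\|^2\log(s_k/\|\Delta x_k\|)\le s_k^2$. The assertion now follows from (12)–(14). $\square$

**4. Local convergence without hypomonotonicity.** Let $\Lambda$ be a potential graph, and fix a reference point $(\bar x,0,\bar z)$. For $\rho\ge0$, our hypothesis is

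$$(M_\rho)\qquad z+\frac\rho2\|v\|^2\ge\bar z\quad\text{for all }(x,v,z)\in\Lambda\text{ near }(\bar x,0,\bar z).$$

As in Pennanen (2002), the solutions of (1) have to be sought in a neighborhood.

DEFINITION 8. A *proximal sequence of radius $\delta$* consists of a point $x_0$ and finitely or infinitely many triples $(x_k,v_k,z_k)\in\Lambda$, $k\ge1$, such that, for all applicable $k\geq0$,

$$x_{k+1}+c_kv_{k+1}=x_k,\qquad\|x_k-\bar x\|\le\delta,\qquad|z_{k+1}-\bar z|\le\delta^2.$$

THEOREM 9. *Let $\Lambda$ be a potential graph satisfying $(M_\rho)$, and let $\underline c>2\rho$ and $\epsilon>0$. There is a $\delta>0$ such that every proximal sequence of radius $\delta$ with $c_k\ge\underline c$ satisfies, for every $N$,*

$$\|x_N-\bar x\|^2+\sum_{k<N}w_k\le(1+\epsilon)\|x_0-\bar x\|^2,\tag{15}$$

*where*

$$w_k:=\|\Delta x_k\|^2+4c_k(z_{k+1}-\bar z)\ge(1-2\rho/\underline c)\|\Delta x_k\|^2.$$

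*If the sequence is infinite, then $(x_k,v_k,z_k)$ converges to a point $(x^*,0,\bar z)$. In particular, $x^*$ solves $(P)$ when $\Lambda$ is closed.*

PROOF. Translate so that $\bar x=0$ and $\bar z=0$. Enlarge $\Lambda$ as in §3, which preserves $(M_\rho)$, and set $v_0=0$ and $z_0=0$. Constants may now also depend on $\rho$.

Since $\|v_k\|\le2\delta/\underline c$, condition $(M_\rho)$ applies to all the triples when $\delta<1$ is small. Fix $k$ and write $\sigma=\|\Delta x_k\|$, $c=c_k$, $z=z_{k+1}$ and $w=w_k$. Then

$$cz\ge-\frac{\rho\sigma^2}{2c}.\tag{16}$$

This gives the lower bound on $w$, and also

$$\sigma^2+c|z|\le Cw.\tag{17}$$

Fix $N$ and let $R=\max_{k\le N}\max\{\|x_k\|,|z_k|^{1/2}\}\le\delta$. We may assume $R>0$. We claim that for $k<N$,

$$\sigma^2\log\frac1\sigma+2cL(z)\ge w\log\frac1R-Cw.\tag{18}$$

If $z\ge0$, this follows from $\sigma\le2R$ and $z\le R^2$. If $z<0$, then $\sigma>0$, and (5) and (16) give

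$$2cL(z)=4cz\log\frac1\sigma-2c|z|\log c-2c|z|\log\frac{\sigma^2}{c|z|}\ \ge\ 4cz\log\frac1\sigma-(\rho+2)\sigma^2.$$

The left side of (18) is then at least $w\log(1/\sigma)-(\rho+2)\sigma^2$. Since $w\ge0$ and $\sigma\le2R$, (18) follows from (17).

Put $E_m=\|x_m\|^2+\sum_{k<m}w_k$ and $E=\max_{m\le N}E_m$. By (17), $\Omega\le CE$ and $R^2\le CE$. Apply Proposition 7 to the first $m$ steps, insert (18), divide by $\log(1/R)$, and maximize over $m$. This yields

$$E\le\|x_0\|^2+\frac{CE}{\log(1/\delta)},$$

which proves (15) for small $\delta$.

Now let the sequence be infinite. By (15) and (17), $\Delta x_k$, $v_k$ and $z_k$ tend to zero. Let $x^*$ be a cluster point of $\{x_k\}$. If $\delta$ was chosen small enough, $(M_\rho)$ also holds at $(x^*,0,0)$. Let $\delta^*$ be a radius for which (15) holds at that point with $\epsilon=1$.

Choose $m$ with $\|x_m-x^*\|\le\delta^*/4$, so large that $\|\Delta x_k\|\le\delta^*/2$ and $|z_k|\le(\delta^*)^2$ for all $k\ge m$. Then

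$$\|x_k-x^*\|\le\sqrt2\,\|x_m-x^*\|\qquad\forall k\ge m$$

by induction. Indeed, this bound places $x_{k+1}$ within $\delta^*$ of $x^*$, so (15) applies to $x_m,\dots,x_{k+1}$. Since $\|x_m-x^*\|$ can be made arbitrarily small, $x_k\to x^*$. $\square$

The threshold cannot be lowered. For $f(x)=-x^2/(2\rho)$, condition $(M_\rho)$ holds, and $c_k=2\rho$ gives $x_{k+1}=-x_k$. Nor can tameness be dropped. For the indicator function of $\{0\}\cup\{2^{-j}\mid j\geq1\}$, every jump between points of the set is a proximal step.

At a minimizer, (15) gives a rate that involves no Łojasiewicz exponent.

COROLLARY 10. *Let $\bar x$ be a local minimizer, with finite value, of a tame lower semicontinuous function $f$, and let $\underline c,\epsilon>0$. If $\delta$ is small enough, every proximal sequence of radius $\delta$ for $\partial f$ with $c_k\ge\underline c$ satisfies*

$$\min_{1\le k\le N}f(x_k)-f(\bar x)\le\frac{(1+\epsilon)\|x_0-\bar x\|^2}{4\sum_{k<N}c_k}.$$

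*If $x_0$ is close enough to $\bar x$, the sequence can always be continued, and every infinite continuation converges to a local minimizer.*

PROOF. Condition $(M_0)$ holds, and the bound follows from (15). Let $x$ minimize $f+\|\cdot-x_k\|^2/(2c_k)$ over a small closed ball around $\bar x$. Comparison with $\bar x$ gives $\|x-x_k\|\le\|\bar x-x_k\|$ and $0\le f(x)-f(\bar x)\le\|\bar x-x_k\|^2/(2\underline c)$. So $x$ is an admissible step when $x_k$ is close to $\bar x$, and (15) keeps $x_k$ close. The limit has value $f(\bar x)$ by lower semicontinuity and local minimality. $\square$

The constant $1/4$ is the exact worst-case constant for convex functions (Taylor et al. 2017). With $\rho>0$, Theorem 9 reaches saddle points.

EXAMPLE 11. Let $f(x',x'')=g(x')+h(x',x'')$, where $g$ is tame and lower semicontinuous, $h$ is a polynomial, and $h(x',\cdot)+\|\cdot\|^2/(2\rho)$ is concave. Suppose that $\bar x'$ locally minimizes $m(x')=\max f(x',\cdot)$, and that $f(\bar x)=m(\bar x')$ is finite. For $v\in\partial f(x)$ with $x$ near $\bar x$, strong concavity gives

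$$f(x)+\frac\rho2\|v\|^2\ge m(x')\ge f(\bar x).$$

So $(M_\rho)$ holds, however degenerate the minimum of $m$ is.

A simple instance is $f(s,t,r)=(t-s^2)^2-r^2/(2\rho)$ at the origin. At $x=(s,s^2+s^4,0)$ we have $\langle\nabla f(x),x\rangle=-2s^6+2s^8$ and $\|\nabla f(x)\|^2=O(s^8)$. Thus (2), and with it hypomonotonicity of $T^{-1}$, fails for every modulus.

**5. Necessity and the exact threshold.** In this section $(\bar x,0,\bar z)\in\Lambda$, and in the proofs we take this point to be the origin. Call $\bar x$ *stable* for a class of parameter sequences if, for some $\delta>0$, the proximal sequences of radius $\delta$ satisfy $\sup_k\|x_k-\bar x\|\to0$ uniformly as $\|x_0-\bar x\|\to0$, the case $x_0=\bar x$ included.

Our first converse holds for every potential graph. For a compact tame set $Q$ with limiting normal cone $N_Q$, let

$$\Lambda^Q=\Lambda\cup\{(x,v,\bar z)\mid x\in Q,\ v\in N_Q(x),\ \|v\|\le1\}.$$

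Proximal sequences for $\Lambda^Q$ mix proximal steps for $T$ with stationary projections onto $Q$. If $\Lambda$ satisfies $(M_\rho)$, then so does $\Lambda^Q$, and Theorem 9 applies to it.

PROPOSITION 12. *If $c>0$ and $(M_c)$ fails, there is a compact tame arc $Q\ni\bar x$ such that $\bar x$ is not stable for $\Lambda^Q$ with $c_k\equiv c$. Consequently, $(M_\rho)$ holds for some $\rho$ if and only if there is a $c$ for which $\bar x$ is stable for $\Lambda^Q$ with $c_k\equiv c$, for every compact tame $Q\ni\bar x$.*

PROOF. There is an analytic curve $(x(t),v(t),z(t))$ starting at the origin that, for $t>0$, lies in $\Lambda$ and has $z+\frac c2\|v\|^2<0$. Put $y=x+cv$. By (4), the derivative of $z+\frac c2\|v\|^2$ is $\langle v,\dot y\rangle$. By analyticity, there is a $t_0>0$ such that $\langle v,\dot y\rangle<0$ and $\|y\|$ is strictly increasing on $(0,t_0]$. Let $Q=y([0,t_0])$.

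A proximal step leads from $y(t)$ to $x(t)$. The function $s\mapsto\|y(s)-x(t)\|^2$ has negative derivative at $s=t$, so it has a minimizer $t'>t$ on $[t,t_0]$. Moreover, $\|y(t')\|\le\|x(t)\|+c\|v(t)\|$.

Given $\delta$, we can therefore choose $t_1\in(0,t_0)$ such that, for $t\le t_1$, we have $t'<t_0$ and both steps respect the radius $\delta$. Then $x(t)-y(t')\in N_Q(y(t'))$.

The iterates of $t\mapsto t'$ increase. They cannot converge to a point of $(0,t_1]$, because $\langle v,\dot y\rangle$ would vanish there. So sequences starting arbitrarily near the origin reach norm at least $\|y(t_1)\|$. The last assertion follows from this and Theorem 9. $\square$

The second converse concerns the unmodified algorithm. We define three numbers in $[0,\infty]$.

- $\rho^*$ is the infimum of the $\rho\geq0$ for which $(M_\rho)$ holds.
- $c^*$ is the infimum of the $\underline c>0$ with the following property. For every $\epsilon>0$ there is a $\delta>0$ such that all proximal sequences of radius $\delta$ with $c_k\ge\underline c$ satisfy $\|x_k-\bar x\|\le(1+\epsilon)\|x_0-\bar x\|$, and converge if infinite.
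- $\lambda^*$ is the infimum of the $\lambda\geq0$ for which some neighborhood of $(\bar x,0,\bar z)$ contains no $(x,v,z)\in\Lambda$ with $x\ne\bar x$ and $x+cv=\bar x$ for some $c>\lambda$.

Thus $\lambda^*$ involves only the subproblems (1) centered at $\bar x$ itself. For $T=\nabla f$, it concerns the nonlinear eigenvalue problem $\nabla f(x)=-c^{-1}(x-\bar x)$.

We say that the subproblems are *well posed at $\tau>0$* if $(x,v,z)\mapsto x+\tau v$ maps a neighborhood of $(\bar x,0,\bar z)$ in $\Lambda$ homeomorphically onto a neighborhood of $\bar x$. No Lipschitz continuity is required, and the neighborhoods may depend on $\tau$.

THEOREM 13. *For every potential graph, $2\lambda^*\le c^*\le2\rho^*$.*

*If the subproblems are well posed at some $\tau>\lambda^*$, then $(M_\tau)$ holds. In that case, for each $\delta>0$, a proximal step of radius $\delta$ exists for all $c_k>\tau$ and all $x_k$ in a neighborhood of $\bar x$ that does not depend on $c_k$.*

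PROOF. Theorem 9 gives $c^*\le2\rho^*$. Let $\underline c$ have the property defining $c^*$, and suppose that $\lambda^*>\lambda>\underline c/2$. Arbitrarily near the origin there are triples with $x\ne0$ and $x+cv=0$, where $c>\lambda$.

If $c\ge\underline c$, one step leads from $0$ to $x$, which is impossible. If $c<\underline c$, a step with parameter $\underline c$ leads to $x$ from $x_0=(1-\underline c/c)x$. Here $\|x_0\|\le(\underline c/\lambda-1)\|x\|$ and $\underline c/\lambda-1<1$, which is impossible for small $\epsilon$. Hence $2\lambda^*\le c^*$.

Now assume well-posedness at $\tau>\lambda^*$. On a small closed ball $W$ around $0$, the triple $(x,v,z)$ is a continuous tame function of $w=x+\tau v$. Put $\varphi(w)=z+\frac\tau2\|v\|^2$. Along a segment in $W$ the triple is piecewise analytic, and (4) gives $\dot\varphi=\langle v,\dot w\rangle$. Hence $\varphi$ is $C^1$, with $\nabla\varphi=v$. It is constant on each component of its tame critical set, so it has finitely many critical values.

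Suppose that $\varphi$ takes negative values arbitrarily near $0$. Its minimum over the ball of radius $r$ is then negative and tends to $0$ with $r$. For small $r$ this minimum is not a critical value. So it is attained at a boundary point $w$ with $v=-\mu w$ for some $\mu>0$. At this point,

$$x=(1+\tau\mu)w\ne0,\qquad x+(\tau+1/\mu)v=0.$$

Letting $r\to0$ contradicts $\lambda^*<\tau$. This proves $(M_\tau)$.

Shrink $W$ so that $\varphi\ge0$ on it, and let $w$ minimize $\varphi+\|\cdot-x_k\|^2/(2(c_k-\tau))$ over $W$. Comparison with $0$ gives $\|w\|\le2\|x_k\|$. For small $x_k$, the point $w$ is interior and its triple respects the radius $\delta$. The optimality condition reads $x+c_kv=x_k$. $\square$

COROLLARY 14. *Suppose that the subproblems are well posed for arbitrarily large $\tau$. Then the following are equivalent.*

(a) *$\lambda^*<\infty$.*

(b) *$(M_\rho)$ holds for some $\rho$.*

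(c) *For some $\underline c$, the point $\bar x$ is stable for $c_k\ge\underline c$.*

(d) *For some $\underline c$ and $\delta$, stability holds, every proximal sequence of radius $\delta$ with $c_k\ge\underline c$ that starts close enough to $\bar x$ can be continued indefinitely, and every infinite continuation converges to a solution of $(P)$.*

*If, in addition, the subproblems are well posed for a dense set of $\tau>\lambda^*$, then $c^*=2\lambda^*=2\rho^*$.*

PROOF. Theorems 13 and 9 show that (a) implies (b) and (d). Here the limit belongs to $\Lambda$ because well-posedness makes $\Lambda$ locally closed. Each of (b) and (d) implies (c). Under (c), a step from $\bar x$ must end at $\bar x$, which gives (a). The last claim follows by letting $\tau\searrow\lambda^*$ in Theorem 13. $\square$

Both well-posedness assumptions hold for the gradient of any tame $C^2$ function, by the inverse function theorem. Under Pennanen's hypothesis, with $z$ a continuous function of $(x,v)$, monotonicity of $T_\rho$ gives $\lambda^*\le\rho$, and Minty's theorem gives well-posedness at every $\tau>\rho$. So his hypothesis implies $\rho^*\le\rho$.

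Corollary 14 is false for mappings without a potential. On $\mathbb R^2$, let $T(x)=\|x\|^2(J-I)x$, where $J$ is rotation by a right angle. Each $I+\tau T$ is a local diffeomorphism at $0$, and $x+cT(x)=0$ only for $x=0$. Yet $\|x+cT(x)\|<\|x\|$ whenever $0<c\|x\|^2<1$, so the origin repels the iterates for every constant $c$.

**6. Application to the method of multipliers.** Consider the problem

$$\text{minimize }f_0(x)\quad\text{subject to }F(x)\in K,$$

where $f_0$ and $F$ are real-analytic and $K$ is a closed convex semialgebraic cone with polar $K^*$. This includes nonlinear, second-order cone and semidefinite programs. Put $l(x,y)=f_0(x)+\langle y,F(x)\rangle$. In the duality framework of Pennanen (2002), the dual mapping sends $y$ to the set of $u$ for which some $x$ satisfies

$$\nabla_xl(x,y)=0,\qquad F(x)+u\in N_{K^*}(y).\tag{19}$$

With $u=0$, these are the Karush-Kuhn-Tucker (KKT) conditions.

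**Algorithm 1** (Method of Multipliers).

*Step* 0. Choose $y_0$ and put $k=0$.

*Step* 1. Let $x_{k+1}$ be a stationary point of $f_0(x)+\frac1{2c_k}\operatorname{dist}(y_k+c_kF(x),K)^2$.

*Step* 2. Let $y_{k+1}$ be the projection of $y_k+c_kF(x_{k+1})$ onto $K^*$. Increase $k$ and return to Step 1.

At a KKT pair $(\bar x,\bar y)$, condition $(M_\rho)$ takes the form

$$(W_\rho)\qquad l(x,y)-\frac\rho2\|u\|^2\le f_0(\bar x)\quad\text{for all solutions of (19) near }(\bar x,\bar y,0).$$

It holds with $\rho=0$ if $(\bar x,\bar y)$ locally solves the Wolfe dual, which is to maximize $l(x,y)$ subject to $\nabla_xl(x,y)=0$ and $y\in K^*$. For $\rho>0$, a penalty on $u$ is subtracted from the dual objective.

THEOREM 15. *Let $(\bar x,\bar y)$ be a KKT pair satisfying $(W_\rho)$, and let $\underline c>2\rho$ and $\epsilon>0$. There is a $\delta>0$ with the following property. For every infinite sequence generated by Algorithm 1 with $c_k\ge\underline c$, whose iterates are selected with $\|x_k-\bar x\|\le\delta$ and $\|y_k-\bar y\|\le\delta$,*

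$$\|y_N-\bar y\|^2+\Big(1-\frac{2\rho}{\underline c}\Big)\sum_{k<N}c_k^2\operatorname{dist}(F(x_{k+1}),K)^2\le(1+\epsilon)\|y_0-\bar y\|^2\qquad\forall N.$$

*The multipliers converge to some $y^*$. Every cluster point $x^*$ of $\{x_k\}$ forms a KKT pair with $y^*$ and has $f_0(x^*)=f_0(\bar x)$.*

PROOF. Take a closed ball around $(\bar x,\bar y,0)$ on which $(W_\rho)$ holds. Let $\Lambda$ be the set of triples $(y,u,-l(x,y))$, where $(x,y,u)$ ranges over the solutions of (19) in this ball. It is compact and tame.

Given an analytic curve in $\Lambda$, we can select a corresponding $x(t)$ that is analytic on a subinterval. There $\frac d{dt}l(x,y)=\langle F(x),\dot y\rangle$, because $\nabla_xl=0$. Also $\langle F(x)+u,\dot y\rangle=0$, because a normal vector to $K^*$ is orthogonal to every curve in $K^*$ passing through its base point. Hence $-\frac d{dt}l(x,y)=\langle u,\dot y\rangle$. So $\Lambda$ is a potential graph, and it satisfies $(M_\rho)$ at $(\bar y,0,-f_0(\bar x))$.

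Put $u_{k+1}=(y_k-y_{k+1})/c_k$. Steps 1 and 2 say that $(x_{k+1},y_{k+1},u_{k+1})$ solves (19). By continuity of $l$, for small $\delta$ the multipliers form a proximal sequence of the radius required in Theorem 9. Since $N_{K^*}(y)\subset K$, we have $\operatorname{dist}(F(x_{k+1}),K)\le\|u_{k+1}\|$.

Theorem 9 now gives the inequality, together with $y_k\to y^*$, $u_k\to0$ and $l(x_k,y_k)\to f_0(\bar x)$. Passing to the limit in (19), and using $\langle y^*,F(x^*)\rangle=0$, completes the proof. $\square$

COROLLARY 16. *Let $(\bar x,\bar y)$ be a KKT pair, and let $\beta\geq0$ be such that $\nabla^2_{xx}l+\beta I$ is positive semidefinite near it. Suppose there is a $\mu$ such that, for every solution of (19) near $(\bar x,\bar y,0)$, some feasible point $x'$ with $f_0(x')\le f_0(\bar x)$ satisfies $\|x-x'\|\le\mu\|u\|$. Then Theorem 15 applies with $\rho=\beta\mu^2$.*

PROOF. Since $\nabla_xl(x,y)=0$ and $\langle y,F(x')\rangle\le0$,

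$$l(x,y)\le l(x',y)+\frac\beta2\|x-x'\|^2\le f_0(\bar x)+\frac{\beta\mu^2}2\|u\|^2.\qquad\square$$

So an error bound in the primal variable alone suffices. No constraint qualification or error bound for the multipliers is needed, and neither $\bar x$ nor $\bar y$ has to be isolated.

Theorems 9 and 15 do not by themselves assert that the subproblems are solvable. We have proved solvability at minimizers (Corollary 10) and in the well-posed case (Theorem 13). All our results are finite-dimensional and concern exact steps. They do not cover nonsymmetric variational inequalities or the proximal method of multipliers, whose mappings in general have no potential in the sense of Definition 1.
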